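\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,enumerate,parskip,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hL}{\hat L}
\newcommand{\hf}{\hat f}
\newcommand{\ff}{f^{\flat}}
\newcommand{\fs}{f^{\sharp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Tuning for All Derivatives: A Characterization of the Oracle Plug-in Property in Kernel Regression}
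\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a kernel estimator that is tuned to predict well is thereby tuned to estimate derivatives. We ask for optimality at each individual regression function, rather than in the worst case over a smoothness class. For spectral algorithms under random design in dimension $d$, we prove a dichotomy governed by one explicit inequality between the filter and the eigenvalues of the kernel. If it holds, then for every regression function, any parameter whose prediction error is within a factor $\rho$ of the best has a squared Sobolev error of order $m$ within a factor $C\rho^{1+2m/d}$ of the best, for all admissible $m$ at once. If it fails, there is a fixed function for which no parameter is nearly optimal for both purposes. With Mat\'ern kernels on Lipschitz domains the inequality holds for gradient descent and principal component regression. A single fit chosen by ordinary hold-out validation then satisfies an oracle inequality for every derivative order, with no logarithmic factor and no self-similarity assumption. For kernel ridge regression the inequality holds with the periodic squared exponential kernel and fails with Mat\'ern kernels, where we find the exact worst-case loss. The proofs rest on matching upper and lower bounds for the realized error that hold simultaneously along the regularization path.
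\end{abstract}

\section{Introduction}

Derivatives of a regression function describe rates of change, curvature and the location of extrema, and they are often the real target of an analysis. They are not observed, however. A validation sample shows how well a fitted function predicts, but it contains no values against which a fitted derivative can be scored. The usual advice is to choose the smoothing parameter again for each derivative order, and special criteria have been designed for this purpose \citep{rice1986,muller1987,charnigo2011}.

\cite{liu2023} showed that retuning is unnecessary in the minimax sense. For kernel ridge regression (KRR) on $[0,1]$ with Fourier eigenfunctions, one deterministic value of the ridge parameter gives nearly minimax rates for all derivative orders. Following \cite{bickel2003}, they call this a plug-in property. A minimax statement concerns the hardest function in a class, whereas validation adapts to the function at hand. The question that matters in practice is therefore the one raised by \cite{wahba1990}: for \emph{this} function, is the parameter that is best for prediction also nearly best for the derivatives?

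In this paper, we determine when the answer is yes for every function, in which case we say that the method has the \emph{oracle plug-in property}. We treat the spectral algorithms, which include KRR, early-stopped gradient descent and kernel principal component regression (PCR). The property is equivalent to one inequality, Condition~(P) below, which says how fast the bias at a given frequency must fall when the degrees of freedom are multiplied by a constant. The condition involves neither the derivative order nor the tuning rule. When it holds, every oracle inequality for prediction becomes an oracle inequality for derivatives.

\subsection{Related work}

Worst-case rates in norms stronger than $L_2$ are well understood for KRR and other spectral algorithms \citep{fischer2020,lin2020,liu2023}; see \cite{hou2026} for recent results on derivative losses over H\"older classes. Data-driven rules that attain such rates up to logarithms in several norms at once were given by \cite{blanchard2019} and \cite{liu2022}. \cite{efromovich1998} constructed a nonlinear estimator that is sharp minimax for a function and its derivatives, and \cite{yatracos1989} bounded the error of a plug-in derivative by that of the original estimator under smoothness constraints. The hold-out analysis of \cite{caponnetto2010} concerns prediction.

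The closest results come from inverse problems, where the estimator and both losses are diagonal in one deterministic basis. \cite{wahba1990} and \cite{lukas1993} compared optimal Tikhonov parameters under different losses, under power-law conditions on the signal. They found that the parameters can have different orders when the signal is very smooth, and this is the mechanism behind our negative results. \cite{chernousova2014} and \cite{liwerner2020} showed that minimizing an estimate of the prediction risk gives minimax reconstruction rates. \cite{blanchard2018} developed the transfer of bias and variance bounds from the weak to the strong norm, and obtained a strong-norm oracle inequality for a stopped Landweber iteration on a large class of signals. For spectral cut-off, \cite{jahn2025} proved such an inequality for generalized cross-validation without self-similarity. We do not know of an earlier necessary and sufficient condition, even in the diagonal model.

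Under random design the estimator is a function of the empirical covariance operator, which does not commute with the loss. Bounds for individual targets in this setting were obtained by \cite{li2024} for analytic filters under power-law conditions, and by \cite{kim2026} and \cite{cheng2026} for linear regression with random covariates. Their subject is the prediction risk. We need the realized error in a scale of norms, for all parameter values simultaneously.

\subsection{Contributions}
\begin{enumerate}[(1)]
\item We determine the realized error of a spectral algorithm along its regularization path, up to constants, for every target and derivative order (Theorem~\ref{thm:path}). This gives the exact order of the loss caused by tuning for prediction (Theorem~\ref{thm:price}). The filter may be discontinuous, and the noise may be heteroscedastic with only four moments.
\item We characterize the oracle plug-in property (Theorem~\ref{thm:main}). The criterion is explicit for any filter when the eigenvalues decay polynomially, and for any eigenvalues when the algorithm is KRR (Corollary~\ref{cor:criteria}). Infinite qualification is not sufficient.
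\item For Mat\'ern kernels, we find the worst-case loss of KRR (Theorem~\ref{thm:krr}), and show that one validated run of gradient descent or PCR matches the oracle for every derivative order (Corollary~\ref{cor:holdout}). Validated PCR is moreover minimax on every approximation class (Theorem~\ref{thm:local}).
\end{enumerate}

\subsection{Notation}
For a multi-index $\bm\beta$, $\partial^{\bm\beta}$ is the corresponding weak partial derivative, and $W^m$ is the $L_2$ Sobolev space of order $m\ge0$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on the constants in Assumptions~\ref{ass:A}--\ref{ass:C} and on a confidence level $\delta\in(0,1)$. For a self-adjoint operator $U$, expressions such as $\one\{U\le s\}$ denote spectral projections.

\section{Plug-in spectral estimators for function derivatives}\label{sec:model}

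We observe independent copies $(X_j,y_j)_{j\le n}$ of a pair satisfying $y_1=f_0(X_1)+\eps_1$. The law $\PP_X$ of $X_1$ has full support in a compact metric space $\mX$, and $\|\cdot\|_2$ is the norm of $L_2(\PP_X)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\bbH$, let $\kappa^2=\sup_xK(x,x)$, and let $G=n^{-1}(K(X_i,X_j))_{i,j\le n}$.

A filter is a family of residual functions $r_\lambda:[0,\kappa^2]\to[0,1]$ indexed by $0<\lambda\le\kappa^2$. Put $g_\lambda(\mu)=\{1-r_\lambda(\mu)\}/\mu$ and $g_\lambda(0)=0$. The estimator and its plug-in derivatives are
\[
\hf_\lambda(x)=n^{-1}K(x,X)\,g_\lambda(G)\,\bm y,\qquad
\partial^{\bm\beta}\hf_\lambda(x)=n^{-1}[\partial^{\bm\beta}K(x,X)]\,g_\lambda(G)\,\bm y ,
\]
where $K(x,X)=(K(x,X_j))_{j\le n}$ is a row vector and $\bm y=(y_j)_{j\le n}$.

\begin{assumption}\label{ass:A}
There are $E\ge1$ and a nonincreasing \emph{profile} $r:[0,\infty)\to[0,1]$ such that $r(E\mu/\lambda)\le r_\lambda(\mu)\le r(\mu/\lambda)$ and
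\[
1-r(u)\le Eu,\qquad (1+v)r(v)\le E(1+u)r(u)\qquad(0\le u\le v).
\]
\end{assumption}

The last inequality says that the filter is at least as steep as the ridge filter. KRR has profile $1/(1+u)$, its $t$-fold iteration has profile $(1+u)^{-t}$, and PCR has profile $\one\{u<1\}$. Gradient descent on the empirical squared error, started at zero and run for $t=\lceil2\kappa^2/\lambda\rceil$ steps, has $r_\lambda(\mu)=\{1-\mu/(2\kappa^2)\}^t$ for a suitable constant step size. It satisfies the assumption with $r(u)=e^{-u}$ and $E=3$.

\section{Non-asymptotic analysis}

\subsection{Preliminaries}

Let $Lf=\int K(\cdot,x)f(x)\,d\PP_X(x)$. We assume that $L$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$ whose eigenfunctions $\psi_i$ form an orthonormal basis of $L_2(\PP_X)$. Define
\[
N(\lambda)=\max\big\{1,\#\{i:\mu_i\ge\lambda\}\big\},\qquad
\|h\|_{(p)}^2=\sum_{i\ge1}i^p\langle h,\psi_i\rangle_2^2 .
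\]
The number $N(\lambda)$ plays the role of the degrees of freedom. The norm $\|\cdot\|_{(0)}$ measures prediction error. For the kernels of Section~\ref{sec:examples}, $\|\cdot\|_{(2m/d)}$ is equivalent to the $W^m$ norm, so \emph{the exponent $p=2m/d$ corresponds to derivatives up to order $m$}. We fix a largest exponent $\gamma>0$ and write $f_i=\langle f_0,\psi_i\rangle_2$.

\begin{assumption}\label{ass:B}
There is $A\ge1$ such that, for all $\lambda>0$ and $i\ge j$,
\[
\sup_x\sum_{k\ge1}\frac{\mu_k}{\mu_k+\lambda}\psi_k(x)^2\le AN(\lambda),\qquad i^\gamma\mu_i\le Aj^\gamma\mu_j .
\]
\end{assumption}

The first quantity is the diagonal of the equivalent kernel used by \cite{liu2023}; we do not require bounded eigenfunctions. The second inequality says that the loss is no stronger than the norm of $\bbH$.

\begin{assumption}\label{ass:C}
We have $\|f_0\|_{(\gamma)}\le M$, $\EE(\eps_1\mid X_1)=0$, $\EE(\eps_1^2\mid X_1)\ge\underline\sigma^2>0$ and $\EE(\eps_1^4\mid X_1)\le\overline\sigma^4$.
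\end{assumption}

Thus we only ask that the derivatives being estimated exist. The function $f_0$ need not belong to $\bbH$. It may also be far smoother than the bound suggests, and its coefficients may be arbitrarily irregular.

We consider all parameters short of the interpolation regime,
\[
\Lambda_n=\{0<\lambda\le\kappa^2:N(\lambda)\le n/\log^2n\}.
\]
The \emph{realized error} and the \emph{inefficiency} of $\lambda\in\Lambda_n$ are the random variables
\[
\mE_p(\lambda)=\|\hf_\lambda-f_0\|_{(p)}^2+\frac1n,\qquad
I_p(\lambda)=\frac{\mE_p(\lambda)}{\inf_{\lambda'\in\Lambda_n}\mE_p(\lambda')}.
\]
The term $1/n$ is the usual parametric remainder of an oracle inequality. The denominator is the error of an oracle who sees both the data and $f_0$, and who retunes for each $p$. The deterministic counterparts are
\[
B_p(\lambda)=\sum_ii^pr(\mu_i/\lambda)^2f_i^2,\qquad
R_p(\lambda)=B_p(\lambda)+\frac{N(\lambda)^{1+p}}n,\qquad R_p^*=\inf_{\lambda>0}R_p(\lambda).
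\]
We call $k_p=(nR_p^*)^{1/(1+p)}\ge1$ the \emph{oracle dimension}.

\subsection{Two-sided bounds along the regularization path}\label{sec:path}

\begin{theorem}\label{thm:path}
Let Assumptions~\ref{ass:A}--\ref{ass:C} hold and $n\ge n_0$. There is an event $\Omega_n$ of probability at least $1-\delta$, not depending on the filter, on which the following hold for all $p\in[0,\gamma]$ and all $\lambda\in\Lambda_n$.
\begin{enumerate}[(a)]
\item $cR_p(\lambda/2E)\le\mE_p(\lambda)\le CR_p(2\lambda)$.
\item For every $k\ge n\mE_0(\lambda)$, we have $\mE_p(\lambda)\le C\big(k^{1+p}/n+\sum_{i>k}i^pf_i^2\big)$.
\end{enumerate}
\end{theorem}

Here and below, $\lambda/2E$ means $\lambda/(2E)$. The lower bound in (a) shows that no data-dependent $\lambda$ can profit from a cancellation between bias and noise. Part (b) bounds the derivative error by the prediction error of the same fit. Together they determine the cost of tuning for prediction.

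\begin{theorem}\label{thm:price}
In the setting of Theorem~\ref{thm:path}, $k_p\lesssim n^{1/(1+\gamma)}$ for all $p\in[0,\gamma]$. On $\Omega_n$ we have $\inf_{\Lambda_n}\mE_p\asymp R_p^*$ and
\begin{equation}\label{eq:price}
I_p(\lambda)\le C\max\Big\{1,\ I_0(\lambda)\frac{k_0}{k_p}\Big\}^{1+p}\qquad\text{for all }\lambda\in\Lambda_n .
\end{equation}
Conversely, if $C\le\rho\le n/(k_0\log^2n)$, then some $\lambda\in\Lambda_n$ has $I_0(\lambda)\le\rho$ and $I_p(\lambda)\ge c\max\{1,\rho k_0/k_p\}^{1+p}$.
\end{theorem}

\subsection{Characterization of the oracle plug-in property}\label{sec:char}

\begin{definition}
The kernel and the filter satisfy \emph{Condition~(P)} if there is $D\ge2$ such that, for all $i\ge1$ and $\lambda,\lambda'>0$,
\[
N(\lambda')\ge DN(\lambda)\quad\Longrightarrow\quad r(\mu_i/\lambda')\le D\,\frac{i}{N(\lambda)}\,r(\mu_i/\lambda).
\]
\end{definition}

We now state the main result.

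\begin{theorem}[Dichotomy]\label{thm:main}
Let Assumptions~\ref{ass:A} and \ref{ass:B} hold.
\begin{enumerate}[(a)]
\item Suppose that Condition~(P) holds. Under Assumption~\ref{ass:C} and for $n\ge n_0$, with probability at least $1-\delta$,
\[
I_p(\lambda)\le C\,I_0(\lambda)^{1+p}\qquad\text{for all }\lambda\in\Lambda_n\text{ and all }p\in[0,\gamma],
\]
where $C$ also depends on $D$.
\item Suppose that Condition~(P) fails, and let $p\in(0,\gamma]$. There are a fixed $f_0$ with $\|f_0\|_{(\gamma)}\le1$ and sample sizes $n_1<n_2<\cdots$ along which, for any noise as in Assumption~\ref{ass:C},
\[
\inf_{\lambda\in\Lambda_n}\max\{I_0(\lambda),I_p(\lambda)\}\longrightarrow\infty\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

{\bf Remark} Part (a) holds for all $\lambda$ on one event, so it applies to any data-driven choice. Part (b) cannot be repaired by a better tuning rule, since a good common parameter does not exist. Because (P) does not involve $p$, the property holds for all derivative orders as soon as it holds for one.

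{\bf Remark} To interpret (P), let $f_0$ be a multiple of $\psi_i$ and let $N\gg i$. Passing from prediction to derivatives multiplies the variance by $N^p$ and the squared bias by only $i^p$. The derivative oracle therefore stops while the squared prediction bias is still $(N/i)^p$ times the prediction variance. Condition~(P) says that a constant factor more degrees of freedom removes this excess.

\begin{corollary}\label{cor:criteria}
Let Assumptions~\ref{ass:A} and \ref{ass:B} hold.
\begin{enumerate}[(a)]
\item If $\mu_i\asymp i^{-\omega}$ for some $\omega>1$, then (P) holds if and only if there is $D$ with $r(Du)\le Dr(u)/u$ for all $u\ge1$.
\item For KRR, (P) holds if and only if there is an integer $D$ with $\mu_{Di}\le D\mu_i/i$ for all $i$. In that case (P) holds for every filter.
\end{enumerate}
\end{corollary}

{\bf Remark} The profiles $r(u)=\exp\{-\log^a(1+u)\}$, $a\ge1$, satisfy Assumption~\ref{ass:A}. They meet the criterion in (a) exactly when $a\ge2$. For $1<a<2$ they decay faster than every power, so they have infinite qualification and still lack the oracle plug-in property.

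\section{Mat\'ern and squared exponential kernels}\label{sec:examples}

We specialize the results to two settings.

\textbf{Setting M.} The set $\mX$ is the closure of a bounded Lipschitz domain in $\bbR^d$, the density of $\PP_X$ is bounded above and away from zero, and $\bbH=W^\alpha$ with equivalent norms for some $\alpha>d/2$. This covers the Mat\'ern kernel with smoothness $\alpha-d/2$ and the Sobolev spline kernels. Let $0<s\le\alpha$.

\textbf{Setting SE.} The set $\mX$ is the $d$-dimensional torus, $\PP_X$ is uniform, and $K$ is the periodized squared exponential kernel with a fixed bandwidth. Let $s>0$.

\begin{lemma}\label{lem:examples}
In both settings Assumption~\ref{ass:B} holds with $\gamma=2s/d$, and $\|\cdot\|_{(2m/d)}$ is equivalent to $\|\cdot\|_{W^m}$ for each $m\in[0,s]$. In Setting M, $\mu_i\asymp i^{-2\alpha/d}$. In Setting SE, the criterion of Corollary~\ref{cor:criteria}(b) holds.
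\end{lemma}

Hence in Setting M gradient descent and PCR have the oracle plug-in property, while KRR and its finite iterations do not. In Setting SE every filter has it, including KRR. From now on constants may also depend on the setting. The next result quantifies the failure of KRR.

\begin{theorem}\label{thm:krr}
Consider KRR in Setting M under Assumption~\ref{ass:C}, with $n\ge n_0$. Let $0<m\le s$, $p=2m/d$ and
\[
\chi=\frac{2m(2m+d)}{(4\alpha+d)(4\alpha+2m+d)} .
\]
On $\Omega_n$, every $\lambda\in\Lambda_n$ satisfies $I_p(\lambda)\le Cn^\chi I_0(\lambda)^{1+p}$. If $0<\|f_0\|_{(p+4\alpha/d)}<\infty$, then every $\lambda\in\Lambda_n$ also satisfies
\[
I_p(\lambda)\ge c\,n^\chi\,I_0(\lambda)^{-(2m+d)/(4\alpha)},
\]
where $c$ depends on $f_0$.
\end{theorem}

Thus $n^\chi$ is the exact worst-case price of tuning KRR for prediction. For cubic splines, where $\alpha=2$ and $d=1$, it is $n^{2/33}$ for the first derivative and $n^{20/117}$ for the second. The lower bound is a random-design form of the phenomenon found by \cite{wahba1990}. The upper bound shows that no target is worse.

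\section{Practical consideration}\label{sec:practical}

\textbf{Parameter tuning.} Theorem~\ref{thm:main} reduces tuning for derivatives to tuning for prediction. We verify that the simplest rule is good enough. Fix $\lambda_0,\lambda_1,\ldots\in(0,\kappa^2]$ with $N(\lambda_j)\asymp q^j$ for some $q>1$. One can take $\lambda_j=\kappa^22^{-j}$ and $q=2^{d/(2\alpha)}$ in Setting M, and $\lambda_j=\kappa^2\exp(-4^j)$ and $q=2^d$ in Setting SE. Given an independent validation sample $(X_i',y_i')_{i\le n}$ from the same model, let $\hat\lambda$ minimize
\[
\sum_{i=1}^n\{y_i'-\hf_{\lambda_j}(X_i')\}^2\qquad\text{over those $\lambda_j$ with }q^j\le n/\log^3n .
\]
The rule uses no derivatives and no knowledge of $f_0$ or the noise level. Constants may now depend on the grid.

\begin{theorem}\label{thm:holdout}
Under Assumptions~\ref{ass:A}--\ref{ass:C} and for $n\ge n_0$, we have $I_0(\hat\lambda)\le C$ with probability at least $1-\delta$.
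\end{theorem}

\begin{corollary}\label{cor:holdout}
Use gradient descent or PCR in Setting M, or any filter in Setting SE. Let $\|f_0\|_{W^s}\le M$ and let the noise be as in Assumption~\ref{ass:C}. For $n\ge n_0$, with probability at least $1-\delta$, for all integers $0\le m\le s$,
\[
\sum_{|\bm\beta|\le m}\|\partial^{\bm\beta}\hf_{\hat\lambda}-\partial^{\bm\beta}f_0\|_2^2
\le C\Big\{\inf_{\lambda\in\Lambda_n}\sum_{|\bm\beta|\le m}\|\partial^{\bm\beta}\hf_\lambda-\partial^{\bm\beta}f_0\|_2^2+\frac1n\Big\}
\le C'n^{-\frac{2(s-m)}{2s+d}} .
\]
\end{corollary}

The last bound is the minimax rate \citep{stone1982}. The minimax plug-in property is thus a consequence of the oracle one, and it holds here adaptively, in every dimension and without a logarithm.

\textbf{Choice of algorithm.} Since $e^{-u}\le1/(1+u)$, the oracle risk $R_p^*$ of gradient descent is at most that of KRR. One validated run of gradient descent is therefore as accurate, up to a constant, as KRR retuned for each derivative order by an oracle. For PCR the comparison extends to all estimators. Let
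\[
\mathcal F(f_0)=\Big\{g\in L_2(\PP_X):\ \sum_{i>k}\langle g,\psi_i\rangle_2^2\le\sum_{i>k}f_i^2\ \text{ for all }k\ge0\Big\}
\]
be the class of functions that are approximated at least as well as $f_0$ at every resolution.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:B} and \ref{ass:C} hold with $N(0,\sigma^2)$ noise independent of the design. Let $p\in[0,\gamma]$, $n\ge n_0$, and let $R_p^*$ be the oracle risk of PCR at $f_0$. Then validated PCR satisfies
\[
\sup_{g\in\mathcal F(f_0)}\PP_g\big(\|\hf_{\hat\lambda}-g\|_{(p)}^2>CR_p^*\big)\le\delta .
\]
On the other hand, there is $c>0$, depending only on $A,\gamma,\sigma$, such that every estimator $\tilde f$ based on both samples satisfies
\[
\sup_{g\in\mathcal F(f_0)}\PP_g\big(\|\tilde f-g\|_{(p)}^2+1/n\ge cR_p^*\big)\ge c .
\]
\end{theorem}

\section{Discussion}

Whether derivatives need their own tuning is decided by the algorithm and the kernel, through Condition~(P). The classical advice to retune is correct for smoothing splines and Mat\'ern KRR. Up to constants it is unnecessary for gradient descent and PCR with the same kernels.

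The results have some limits. The constants are not optimized, and the interpolation regime is excluded from $\Lambda_n$. The loss is the full Sobolev norm, so we make no claim about an oracle for a single partial derivative or for the supremum norm. The hold-out guarantee concerns the fit on the training sample, without refitting. Analogous characterizations for nonlinear methods, such as conjugate gradients, remain to be found.

\appendix
\section{Proofs}

We first collect consequences of the assumptions. Throughout, $0\le p\le\gamma$.

Integrating Assumption~\ref{ass:B} gives $\sum_i\mu_i/(\mu_i+\lambda)\le AN(\lambda)$. For $a\ge1$, each $\mu_i\ge\lambda/a$ contributes at least $1/(2a)$ to this sum. As $N(2\mu_i)\le i$, we get
\begin{equation}\label{eq:doubling}
N(\lambda/a)\le2aAN(\lambda),\qquad i\le N(\mu_i)\le4Ai .
\end{equation}
In particular, for every real $k\ge1$ the value $\lambda=\mu_{\lceil k\rceil}$ has $k\le N(\lambda)\le8Ak$. We use these facts without further comment. Next,
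\begin{equation}\label{eq:monotone}
sN(s)^p\lesssim tN(t)^p\qquad(0<s\le t).
\end{equation}
Indeed, let $i=N(s)$ and $j=N(t)$. The claim is clear if $i\le j+1$. Otherwise $si^p\le\mu_ii^p\le A\mu_{j+1}(j+1)^p$ and $\mu_{j+1}<t$. Treating the cases $\mu_i\ge t$ and $\mu_i<t$ separately, we deduce
\begin{equation}\label{eq:weights}
i^p\lesssim N(t)^p(1+t/\mu_i),\qquad \min(1,t/\mu_i)\lesssim\{i/N(t)\}^p .
\end{equation}

Let $T_p(s)=\sum_{\mu_i<s}i^pf_i^2$. Assumption~\ref{ass:A} gives $r(u)\ge1/2$ for $u\le1/(2E)$, and $r(u)\le E/(1+u)$ for all $u$. Hence
\begin{equation}\label{eq:tails}
N(s)^pT_0(s)\le T_p(s),\qquad T_p(\lambda/2E)\le4B_p(\lambda),\qquad B_p(\lambda)\lesssim N(\lambda)^{p-\gamma},
\end{equation}
where the last bound uses \eqref{eq:weights} with exponent $\gamma-p$.

Finally, choose $\lambda^\circ$ with $R_p(\lambda^\circ)\le2R_p^*$, so that $N(\lambda^\circ)\le2k_p$. Since $B_p$ is nondecreasing, and by \eqref{eq:tails} applied at $\lambda^\circ$,
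\begin{equation}\label{eq:oracle}
B_p(\lambda)\le2R_p^*\ \text{ whenever }N(\lambda)>2k_p,\qquad \sum_{i>8AEk_p}i^pf_i^2\le8R_p^* .
\end{equation}

\subsection{Proofs in Section~\ref{sec:path}}

Give $\bbR^n$ the norm $\|x\|_n^2=n^{-1}\sum_jx_j^2$, and let $S:\bbH\to\bbR^n$ be the sampling operator $Sh=h(X)=(h(X_j))_{j\le n}$. Then $S^*x=n^{-1}\sum_jx_jK(\cdot,X_j)$ and $G=SS^*$. With $\hL=S^*S$ we have $\hf_\lambda=g_\lambda(\hL)S^*\bm y$. We regard $L$ and $\hL$ as operators on $\bbH$ and define
\[
|h|_t^2=\|(L+t)^{1/2}h\|_\bbH^2=\|h\|_2^2+t\|h\|_\bbH^2,\qquad [h]_t=\|(L+t)^{-1/2}h\|_\bbH .
\]
By \eqref{eq:weights},
\begin{equation}\label{eq:bernstein}
\|h\|_{(p)}^2\lesssim N(t)^p|h|_t^2\qquad(h\in\bbH).
\end{equation}

Let $\mG=\{\mu_{2^j}:j\ge0,\ 2^j\le n/\log^{3/2}n\}$. For $s>0$, let $\ell(s)$ be the first of $\mu_1,\mu_2,\mu_4,\ldots$ that is at most $s$. Its index is at most $2N(s)$. Thus $N(\ell(s))\asymp N(s)$, and $\ell(s)\in\mG$ for large $n$ whenever $N(s)\lesssim n/\log^2n$. For $\ell\in\mG$ we write
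\[
Q=\one\{L<\ell\},\qquad \fs=Qf_0,\qquad \ff=f_0-\fs\in\bbH,\qquad \Delta=N(\ell)^{1-\gamma_0}/n,
\]
where $\gamma_0=\min(\gamma,1)/2$ and $Q$ also acts on $L_2(\PP_X)$. The dependence on $\ell$ is suppressed.

Let $\hat\mu_1\ge\cdots\ge\hat\mu_n$ be the eigenvalues of $G$. Choose Euclidean orthonormal eigenvectors $u_i$, as measurable functions of the design, with signs such that $u_i^Tf_0(X)\le0$. Let $\bm\eps=(\eps_j)_{j\le n}$.

\begin{lemma}\label{lem:event}
There is a constant $\bar k$ such that, with probability at least $1-\delta$, for all $\ell\in\mG$ and all powers of two $k\in[\bar k,n/2]$,
\begin{align}
\|(L+\ell)^{-1/2}(\hL-L)(L+\ell)^{-1/2}\|&\le\eta:=C\{N(\ell)\log(2N(\ell))/n\}^{1/2},\label{eq:E1}\\
[S^*\bm\eps]_\ell^2&\lesssim N(\ell)/n,\label{eq:E2}\\
[S^*\fs(X)-L\fs]_\ell^2&\lesssim\Delta,\label{eq:E3}\\
\textstyle\sum_{k<i\le2k}(u_i^T\bm\eps)_+^2&\gtrsim k.\label{eq:E4}
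\end{align}
\end{lemma}

\begin{proof}
Fix $\ell=\mu_{2^j}$ and write $N=N(\ell)\asymp2^j$. The vectors $\varphi_a=(L+\ell)^{-1/2}K(\cdot,X_a)$ satisfy $\|\varphi_a\|_\bbH^2\le AN$ and $\EE\,\varphi_a\otimes\varphi_a=\Sigma:=L(L+\ell)^{-1}$. Here $1/2\le\|\Sigma\|\le1$ and $\tr\,\Sigma\le AN$. For each claim we bound the failure probabilities by a geometric sequence, whose sum is at most $\delta/4$ once the constants are large.

For \eqref{eq:E1} we use the following Bernstein inequality \citep{tropp2015,minsker2017}. If $Z_a$ are iid centered self-adjoint operators with $\|Z_a\|\le U$ and $\EE Z_a^2\preceq V$, then with probability at least $1-\delta'$,
\[
\Big\|\frac1n\sum_aZ_a\Big\|\lesssim\sqrt{\frac{\|V\|t}n}+\frac{Ut}n,\qquad t=\log\frac{14\,\tr V}{\|V\|\delta'} .
\]
Take $Z_a=\varphi_a\otimes\varphi_a-\Sigma$, $U=AN$, $V=AN\Sigma$ and $\delta'=2^{-j}\delta/8$. Then $t\lesssim\log(2N)$, and the first term dominates because $N\log(2N)\lesssim n$.

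For \eqref{eq:E2}, put $\xi_a=\eps_a\varphi_a$ and $Y=\|n^{-1}\sum_a\xi_a\|_\bbH^2$. The covariance $\Sigma'$ of $\xi_a$ satisfies $\Sigma'\preceq\overline\sigma^2\Sigma$. So $\EE Y\lesssim N/n$, and expanding the square gives
\[
\mathrm{Var}\,Y\le n^{-3}\EE\|\xi_1\|_\bbH^4+2n^{-2}\tr(\Sigma'^2)\lesssim N/n^2 .
\]
By Chebyshev's inequality, $\PP(Y>\EE Y+tN/n)\lesssim1/(t^2N)$.

The left side of \eqref{eq:E3} has mean at most $AN\,T_0(\ell)/n\lesssim N^{1-\gamma}/n$. By Markov's inequality it exceeds $t\Delta$ with probability $\lesssim N^{-\gamma/2}/t$.

For \eqref{eq:E4}, condition on the design and call the sum $Z$. Each $\xi=u_i^T\bm\eps$ is centered, with $\EE\xi^2\ge\underline\sigma^2$ and $\EE\xi^4\le3\overline\sigma^4$. H\"older's inequality gives $\EE|\xi|\gtrsim1$, so $\EE\xi_+^2\ge(\EE|\xi|/2)^2\gtrsim1$. Thus $\EE Z\asymp k$.

As a function of $\bm\eps$, $Z$ satisfies $\|\nabla Z\|^2=4Z$. Moreover $\partial_aZ$ is $2\pi_a$-Lipschitz in $\eps_a$, where $\pi_a=\sum_{k<i\le2k}u_{ia}^2\le1$ and $\sum_a\pi_a=k$. Let $Z^{(a)}$ and $D_a$ be the values of $Z$ and $\partial_aZ$ with $\eps_a$ set to zero. Then
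\[
|Z-Z^{(a)}|\le|\eps_aD_a|+\pi_a\eps_a^2,\qquad |D_a|\le|\partial_aZ|+2\pi_a|\eps_a|,
\]
and $D_a$ is independent of $\eps_a$. The Efron--Stein inequality yields
\[
\mathrm{Var}\,Z\le\sum_a\EE(Z-Z^{(a)})^2\lesssim\EE\|\nabla Z\|^2+\sum_a\pi_a^2\lesssim k .
\]
Hence $\PP(Z<\EE Z/2)\lesssim1/k$, and we take $\bar k$ large.
\end{proof}

Let $\Omega_n$ be the event of Lemma~\ref{lem:event}. The rest of this subsection is deterministic on $\Omega_n$. Since $\eta^2\lesssim\log^{-1/2}n$ on $\mG$, we may assume $\eta\le1/2$. Then
\begin{equation}\label{eq:equiv}
\tfrac12(L+t)\preceq\hL+t\preceq\tfrac32(L+t)\qquad(t\ge\ell).
\end{equation}
We abbreviate $|h|=|h|_\ell$. For $U\in\{L,\hL\}$, the norm $|h|_U=\|(U+\ell)^{1/2}h\|_\bbH$ is equivalent to $|h|$, and the spectral projections of $U$ are orthogonal for it. So $|\phi_1(U)h|\lesssim|\phi_2(U)h|$ whenever $|\phi_1|\le|\phi_2|$. We also have
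\begin{equation}\label{eq:small}
\big|\min(1,s/U)^{1/2}\ff\big|^2\lesssim N(s)^{-\gamma}\quad(s\ge\ell),\qquad \eta^2N(\ell)^{-\gamma}\lesssim\Delta .
\end{equation}
The second bound is immediate. For the first, write $\ff=h_1+h_2$ with $h_2=\one\{L\ge s\}\ff$. Then $|h_1|^2\le2\|h_1\|_2^2$ and $|\min(1,s/U)^{1/2}h_2|_U^2\le2s\|h_2\|_\bbH^2$. The two bounds add up to at most $2\sum_i\min(1,s/\mu_i)f_i^2$, and \eqref{eq:weights} applies.

The next lemma replaces $\hL$ by $L$, or conversely, inside an arbitrary monotone function. Its first step is the classical series solution of Sylvester's equation, familiar from Davis--Kahan type bounds \citep[Chapter VII]{bhatia1997}.

\begin{lemma}\label{lem:compare}
Let $(U,V)$ be $(L,\hL)$ or $(\hL,L)$. Let $\phi\ge0$ be nonincreasing on $[0,\infty)$, with $\phi(0)\le2\phi(\ell)$ and $\int_0^\infty\phi^2\le\phi(0)^2s$ for some $s\in(0,\infty]$. Then for all $h\in\bbH$,
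\[
|\phi(U)h|^2\lesssim|\phi(V/2)h|^2+\eta^2\phi(0)^2\big|\min(1,s/V)^{1/2}h\big|^2 .
\]
\end{lemma}

\begin{proof}
Let $x\ge\ell$. By telescoping,
\[
\one\{U\le x\}\one\{V\ge2x\}=\sum_{k\ge0}\one\{U\le x\}U^k\,(V-U)\,V^{-k-1}\one\{V\ge2x\},
\]
since the remainder after $k$ terms has norm at most $2^{-k}$. By \eqref{eq:E1} and \eqref{eq:equiv}, $V-U=(U+\ell)^{1/2}W(V+\ell)^{1/2}$ with $\|W\|\le2\eta$. The $k$th term applied to $h$ therefore has $|\cdot|_U$ norm at most
\[
4\eta x^{k+1}\big|V^{-k-1}\one\{V\ge2x\}h\big|_V\le4\eta2^{-k}|\min(1,x/V)h|_V .
\]
Summing over $k$ and adding the contribution of $\one\{V<2x\}h$ gives
\begin{equation}\label{eq:leak}
|\one\{U\le x\}h|_U^2\lesssim|\one\{V<2x\}h|_V^2+\eta^2|\min(1,x/V)h|_V^2 .
\end{equation}
This also holds for $x=\infty$.

Put $\tilde\phi(\mu)=\phi(\max(\mu,\ell))$, so that $\phi/2\le\tilde\phi\le\phi$. For $0<t<\phi(\ell)^2$, let $x_t=\sup\{\mu:\tilde\phi(\mu)^2>t\}\ge\ell$. With all integrals in $t$ taken over this range,
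\[
\tilde\phi(\mu)^2\le\int\one\{\mu\le x_t\}\,dt,\qquad \int\one\{\mu<2x_t\}\,dt\le\tilde\phi(\mu/2)^2,\qquad \int x_t\,dt=\int_0^\infty\tilde\phi^2 .
\]
The last identity gives $\int\min(1,x_t/\mu)^2dt\le\phi(0)^2\min(1,s/\mu)$. Now integrate \eqref{eq:leak} with $x=x_t$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $\lambda\in\Lambda_n$ and $\ell\in\mG$ with $\theta:=\ell/\lambda\le1/(20E^2)$. Then $\hf_\lambda=\ff-b+z$, where $b=r_\lambda(\hL)\ff$ and $z=g_\lambda(\hL)S^*\{\bm\eps+\fs(X)\}$, and
\begin{align}
[S^*\fs(X)]_\lambda^2&\lesssim\theta T_0(\ell)+\Delta,\label{eq:alias}\\
|z|_\lambda^2&\lesssim N(\lambda)/n+\theta T_0(\ell)+\Delta,\qquad |b|^2\lesssim N(\lambda)^{-\gamma},\label{eq:zb}\\
|Q\hf_\lambda|^2&\lesssim\theta T_0(5\ell)+\theta N(\lambda)/n+\Delta.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
The decomposition follows from $\bm y=S\ff+\fs(X)+\bm\eps$. We have
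\[
[L\fs]_\lambda^2=\sum_{\mu_i<\ell}\frac{\mu_i}{\mu_i+\lambda}f_i^2\le\theta T_0(\ell)
\]
and $[\,\cdot\,]_\lambda\le[\,\cdot\,]_\ell$, so \eqref{eq:E3} gives \eqref{eq:alias}.

Assumption~\ref{ass:A} gives $1-r_\lambda(\mu)\le E^2\mu/\lambda$, hence $(\mu+\lambda)g_\lambda(\mu)\le1+E^2$. By \eqref{eq:equiv}, $|z|_\lambda\lesssim[S^*\bm\eps]_\lambda+[S^*\fs(X)]_\lambda$. The bound on $z$ follows from \eqref{eq:alias} and from \eqref{eq:E2} at $\ell(\lambda)$. The bound on $b$ follows from $r_\lambda(\mu)\le E\min(1,\lambda/\mu)$ and \eqref{eq:small}.

For \eqref{eq:high}, first note that $|Qz|^2\le2\ell\|z\|_\bbH^2\le2\theta|z|_\lambda^2$. It remains to treat $a=\ff-b=\{1-r_\lambda(\hL)\}\ff$. Apply Lemma~\ref{lem:compare} with $\phi=\one_{[0,\ell]}$ and then with $\phi=\one_{[0,2\ell]}$. Both remainders are $\lesssim\Delta$ by \eqref{eq:small}, so
\[
|Qa|^2\lesssim|\one\{\hL\le2\ell\}a|^2+\Delta
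\lesssim\theta^2|\one\{\hL\le2\ell\}\ff|^2+\Delta
\lesssim\theta^2|\one\{L\le4\ell\}\ff|^2+\Delta .
\]
Finally, $|\one\{L\le4\ell\}\ff|^2\le2T_0(5\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(a)]
Let $\Gamma\ge20E^2$ be a constant to be chosen, and take $\ell=\ell(\lambda/\Gamma)$, so that $\theta\le1/\Gamma$. Until $\Gamma$ is fixed, the constants in $\lesssim$ do not depend on it. Write
\[
N=N(\lambda),\quad v=N^{1+p}/n,\quad T=T_p(5\ell),\quad B=B_p(\lambda/2E),
\]
\[
e=\hf_\lambda-f_0,\qquad h=\hf_\lambda-\ff=z-b .
\]
By \eqref{eq:tails}, $T\le4B$. Let $\zeta$ denote any quantity bounded by $C_\Gamma(N^{-\gamma_0}+\log^{-1/2}n)v$, where $C_\Gamma$ may depend on $\Gamma$. Since $N\le N(\ell)\lesssim\Gamma N$, each of $N(\ell)^p\Delta$, $\eta^2N(\ell)^pN^{-\gamma}$ and $\eta^2v$ is of this form.

\emph{Step 1: weighted norms.} Let $w(\mu)=N(\max(\mu,\ell))^{p/2}$, so that $w(\mu/2)\lesssim w(\mu)$. For $g\in\bbH$, \eqref{eq:weights} and \eqref{eq:monotone} give
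\[
\|g\|_{(p)}^2\lesssim|w(L)g|^2\lesssim N^p|g|_\lambda^2,
\]
and the first two quantities are comparable if $Qg=0$. By \eqref{eq:monotone} we also have $\theta N(\ell)^p\lesssim N^p$. Lemma~\ref{lem:decomp} and \eqref{eq:tails} now yield
\begin{equation}\label{eq:wz}
|w(L)z|^2+N(\ell)^p|Q\hf_\lambda|^2\lesssim v+\theta T+\zeta .
\end{equation}
Apply Lemma~\ref{lem:compare} to $b$ with $\phi=w$ and $s=\infty$, in both directions. By \eqref{eq:zb},
\begin{equation}\label{eq:swap}
|w(L)b|^2\lesssim|w(\hL)b|^2+\zeta,\qquad |w(\hL)b|^2\lesssim|w(L)b|^2+\zeta .
\end{equation}

\emph{Step 2: upper bound.} Apply Lemma~\ref{lem:compare} to $\ff$ with $U=\hL$, $\phi(\mu)=w(\mu)r(\mu/\lambda)$ and $s=E^2\lambda$. The remainder is $\zeta$ by \eqref{eq:small}. With \eqref{eq:swap} and $r_\lambda(\mu)\le r(\mu/\lambda)$, we get
\[
|w(L)b|^2\lesssim|\phi(\hL)\ff|^2+\zeta\lesssim|\phi(L/2)\ff|^2+\zeta\lesssim B_p(2\lambda)+\zeta .
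\]
Since $e=z-b-\fs$ and $T\le4B_p(2\lambda)$, \eqref{eq:wz} gives $\|e\|_{(p)}^2\lesssim B_p(2\lambda)+v+\zeta$. This is the upper bound once $\Gamma$ is fixed.

\emph{Step 3: lower bound by the bias.} Apply Lemma~\ref{lem:compare} to $\ff$ with $U=L$, $\phi(\mu)=w(\mu)r(2E\mu/\lambda)$ and the same $s$. With $r(E\mu/\lambda)\le r_\lambda(\mu)$ and \eqref{eq:swap}, we get
\[
B\lesssim T_p(\ell)+|\phi(L)\ff|^2\lesssim T_p(\ell)+|w(\hL)b|^2+\zeta\lesssim T_p(\ell)+|w(L)h|^2+|w(L)z|^2+\zeta .
\]
We have $(1-Q)h=(1-Q)e$, $Qh=Q\hf_\lambda$ and $\fs=Q\hf_\lambda-Qe$. Hence
\[
T_p(\ell)+|w(L)h|^2\lesssim\|e\|_{(p)}^2+N(\ell)^p|Q\hf_\lambda|^2 .
\]
By \eqref{eq:wz}, $B\lesssim\|e\|_{(p)}^2+v+\theta B+\zeta$. As $B$ is finite, for large $\Gamma$ this gives
\begin{equation}\label{eq:biasfloor}
B\lesssim\|e\|_{(p)}^2+v+\zeta .
\end{equation}

\emph{Step 4: lower bound by the variance.} Suppose that $N\ge N_0$, a large constant. Let $k$ be the largest power of two with $2k\le N(5E\lambda)$. Then $k\asymp N$ and $k\in[\bar k,n/2]$. By \eqref{eq:equiv} and the min--max principle, $2E\lambda\le\hat\mu_i\le2\mu_k$ for $k<i\le2k$. Thus $r_i:=r_\lambda(\hat\mu_i)\le1/2$ for these $i$. By the choice of signs,
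\[
u_i^T\{\hf_\lambda(X)-f_0(X)\}=(1-r_i)u_i^T\bm\eps-r_iu_i^Tf_0(X)\ge(1-r_i)u_i^T\bm\eps .
\]
So the bias cannot cancel the noise in any coordinate where $u_i^T\bm\eps>0$. Let $\Pi$ be the orthogonal projection onto the span of $u_{k+1},\ldots,u_{2k}$. By \eqref{eq:E4} and $e(X)=Sh-\fs(X)$,
\[
N/n\lesssim\|\Pi e(X)\|_n^2\lesssim\|\Pi Sh\|_n^2+\|\Pi\fs(X)\|_n^2 .
\]
Since $\Pi\preceq2G(G+\lambda)^{-1}=2S(\hL+\lambda)^{-1}S^*$, the last term is $\lesssim\theta T_0(\ell)+\Delta$ by \eqref{eq:equiv} and \eqref{eq:alias}. For the other term, Lemma~\ref{lem:compare} with $s=\infty$ gives
\begin{align*}
\|\Pi Sh\|_n^2\le\|S\one\{\hL\le2\mu_k\}h\|_n^2
&\lesssim|\one\{L\le4\mu_k\}h|^2+\eta^2|h|^2\\
&\lesssim\|\one\{L\le4\mu_k\}e\|_2^2+|Q\hf_\lambda|^2+\eta^2|h|^2 .
\end{align*}
If $\mu_i\le4\mu_k$ then $i\gtrsim N$, so the first term is $\lesssim N^{-p}\|e\|_{(p)}^2$. By \eqref{eq:zb}, $|h|^2\lesssim N^{-\gamma}+N/n+\Delta$. Multiplying by $N^p$ and using \eqref{eq:high}, and then $T\le4B$ and \eqref{eq:biasfloor}, we obtain
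\[
v\lesssim\|e\|_{(p)}^2+\theta T+\theta v+\zeta\lesssim\|e\|_{(p)}^2+\theta v+\zeta .
\]
Fix $\Gamma$ so large that $\theta v$ is absorbed by the left side. Then fix $N_0$ and $n_0$ so large that $\zeta$ is absorbed too. This gives $v\lesssim\|e\|_{(p)}^2$ when $N\ge N_0$. When $N<N_0$ we have $v\lesssim1/n$. In both cases $v+\zeta\lesssim\mE_p(\lambda)$, and \eqref{eq:biasfloor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(b)]
Let $k'=\min(k,n/\log^2n)$. By part (a), $N(\lambda)\lesssim k'$. Take
\[
\ell=\ell\big(\min\{\lambda/(20E^2),\ \mu_{\lceil k'\rceil}/5\}\big),
\]
so that $N(\ell)\asymp k'$. Write $e=\hf_\lambda-f_0=(1-Q)e+Q\hf_\lambda-\fs$. By \eqref{eq:bernstein}, \eqref{eq:high} and \eqref{eq:tails},
\[
\|e\|_{(p)}^2\lesssim N(\ell)^p\|e\|_2^2+T_p(5\ell)+\frac{N(\ell)^{1+p}}n\lesssim\frac{k^{1+p}}n+\sum_{i>k'}i^pf_i^2 .
\]
If $k'<k$, the last sum is at most $M^2(k')^{p-\gamma}\le(k')^{1+p}/n$ for $n\ge n_0$.
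\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Taking $N(\lambda)\asymp n^{1/(1+\gamma)}$ in \eqref{eq:tails} gives $k_p\lesssim n^{1/(1+\gamma)}$. The value $\lambda=\mu_{\lceil3k_p\rceil}/2$ therefore lies in $\Lambda_n$ for large $n$, and $R_p(2\lambda)\lesssim R_p^*$ by \eqref{eq:oracle}. Theorem~\ref{thm:path}(a) now gives $\inf_{\Lambda_n}\mE_p\asymp R_p^*$.

In particular $n\mE_0(\lambda)\asymp I_0(\lambda)k_0$. Theorem~\ref{thm:path}(b) with $k=\max\{n\mE_0(\lambda),8AEk_p\}$, together with \eqref{eq:oracle}, gives \eqref{eq:price}.

For the converse, let $t\ge3$ and $\lambda=\mu_{\lceil tk_0\rceil}/2$. There is a constant $C_1$ such that $N(\lambda)\le C_1tk_0$ and, if $\lambda\in\Lambda_n$, $I_0(\lambda)\le C_1t$. The second bound follows from Theorem~\ref{thm:path}(a) and \eqref{eq:oracle}. The same theorem gives $I_p(\lambda)\gtrsim(tk_0/k_p)^{1+p}$, and always $I_p\ge1$. Take $t=\rho/C_1$.
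\end{proof}

\subsection{Proofs in Section~\ref{sec:char}}

For $\tau>0$ and $D\ge2$, call the index $i$ \emph{$(\tau,D)$-good} if
\[
r(\mu_i/\lambda')\le D\{i/N(\lambda)\}^\tau r(\mu_i/\lambda)\qquad\text{whenever }N(\lambda')\ge DN(\lambda).
\]
The hypothesis forces $\lambda'<\lambda$, so the inequality is automatic when $i\ge N(\lambda)$. Let (P$_\tau$) be the statement that, for some $D$, all indices are $(\tau,D)$-good.

\begin{lemma}\label{lem:exponent}
For every $\tau>0$, (P$_\tau$) is equivalent to (P).
\end{lemma}

\begin{proof}
Condition~(P) is (P$_1$), and (P$_\tau$) implies (P$_{\tau'}$) for $\tau'<\tau$. It suffices to show that (P$_\tau$) implies (P$_{2\tau}$). Given $\lambda$, choose $\lambda_1$ with $DN(\lambda)\le N(\lambda_1)\le8ADN(\lambda)$. If $N(\lambda')\ge8AD^2N(\lambda)$, apply the inequality to $(\lambda,\lambda_1)$ and to $(\lambda_1,\lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
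Let $D'$ be a constant for (P$_{\gamma/2}$). Choose $\lambda$ with $3k_p\le N:=N(\lambda)\lesssim k_p$, and $\lambda'$ with $D'N\le N(\lambda')\lesssim N$. Then $r(\mu_i/\lambda')^2\lesssim(i/N)^pr(\mu_i/\lambda)^2$ for all $i$. By \eqref{eq:oracle},
\[
k_0/n\le R_0(\lambda')\lesssim N^{-p}B_p(\lambda)+N/n\lesssim k_p/n .
\]
The claim follows from \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We display the target $f$ in the notation and put
\[
J(f,n)=\inf_{t>0}\ \max_{q\in\{0,p\}}\ R_q(t;f)/R_q^*(f).
\]
By Theorems~\ref{thm:path} and \ref{thm:price}, $\inf_\lambda\max\{I_0,I_p\}\ge cJ(f_0,n)$ on $\Omega_n$. As $\delta$ is arbitrary, it suffices to find $f_0$ with $\|f_0\|_{(\gamma)}\le1$ and $\limsup_nJ(f_0,n)=\infty$.

\emph{Step 1: a single eigenfunction.} We claim that for every $j\ge1$ there is $D_j$ with the following property. If $i$ is not $(p/2,D_j)$-good and $0<a\le1$, then $J(a\psi_i,n)\ge j$ for some $n\ge i/a^2$.

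Let $\lambda,\lambda'$ violate the defining inequality, and write $N=N(\lambda)$. Then $i<N$ and $r(\mu_i/\lambda)>0$. Put
\[
x=N^{1+p}i^{-p}r(\mu_i/\lambda)^{-2}\ge i,\qquad n=\lceil x/a^2\rceil,
\]
so that $x\le na^2\le2x$. For the target $a\psi_i$,
\[
nR_q(t)=na^2i^qr(\mu_i/t)^2+N(t)^{1+q},
\]
and hence $nR_p^*\le3N^{1+p}$. Suppose that some $t$ has $R_q(t)\le jR_q^*$ for both $q=0$ and $q=p$. The case $q=p$ gives $N(t)\le3jN$.

Let $t'=\min(t,\mu_i)/(2E\sqrt{2j})$. By Assumption~\ref{ass:A},
\[
r(\mu_i/t')\le E\,\frac{1+\mu_i/t}{1+\mu_i/t'}\,r(\mu_i/t)\le\frac{r(\mu_i/t)}{\sqrt{2j}} .
\]
So $B_0(t')\le R_0^*/2$. Since $R_0^*\le R_0(t')$, it follows that $nR_0^*\le2N(t')\le C_jN$, where $C_j$ depends only on $j,A,E$. Therefore $x\,r(\mu_i/t)^2\le jC_jN$, that is,
\[
r(\mu_i/t)^2\le jC_j(i/N)^pr(\mu_i/\lambda)^2 .
\]
If $D_j>3j$, then $\lambda'<t$ and the same bound holds for $r(\mu_i/\lambda')^2$. If also $D_j^2\ge jC_j$, this contradicts the choice of $\lambda,\lambda'$. The claim is proved.

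\emph{Step 2: a fixed target.} If some $i$ is not $(p/2,D)$-good for any $D$, take $f_0=i^{-\gamma/2}\psi_i$. The numbers $J(f_0,n)$ are finite and, by Step~1, unbounded, so we are done. Otherwise, since (P$_{p/2}$) fails by Lemma~\ref{lem:exponent}, for each $D$ infinitely many indices are not $(p/2,D)$-good.

Put $i_0=1$ and $\epsilon_1=1/2$. For $j=1,2,\ldots$, choose $i_j>i_{j-1}$ that is not $(p/2,D_j)$-good and so large that
\[
(\mu_{i_j}/\mu_{i_{j-1}})^2\le a_j^2:=\epsilon_ji_j^{-\gamma}.
\]
This is possible because $i^\gamma\mu_i^2\to0$. Let $n_j\ge i_j/a_j^2$ be given by Step~1 for $g_j=a_j\psi_{i_j}$, and put $\epsilon_{j+1}=2^{-j-1}/n_j$. The $n_j$ increase strictly, and $f_0=\sum_jg_j$ has $\|f_0\|_{(\gamma)}^2=\sum_j\epsilon_j\le1$.

Fix $n=n_j$, $i=i_j$ and $q\in\{0,p\}$. Clearly $R_q(t;f_0)\ge R_q(t;g_j)$ for all $t$. We show that $R_q^*(f_0)\lesssim R_q^*(g_j)$. This gives $J(f_0,n_j)\gtrsim j$ and finishes the proof.

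For $t>\mu_i$ we have $nR_q(t;g_j)\gtrsim i^{1+q}$. Indeed, if $t\ge2E\mu_i$ this follows from the bias and $na_j^2\ge i$, and otherwise from $N(t)\gtrsim i$. Hence $R_q(\mu_i;g_j)\lesssim R_q(t;g_j)$, and it suffices to compare the two risks for $t\le\mu_i$. For such $t$ and $l<j$, Assumption~\ref{ass:A} gives
\[
r(\mu_{i_l}/t)\le2E(\mu_i/\mu_{i_{j-1}})\,r(\mu_i/t)\le2Ea_j\,r(\mu_i/t).
\]
So the terms $l<j$ contribute at most $4E^2B_q(t;g_j)$ to $B_q(t;f_0)$. The terms $l>j$ contribute at most $\sum_{l>j}\epsilon_l\le1/n$. Thus $R_q(t;f_0)\lesssim R_q(t;g_j)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
Only indices $i<N(\lambda)$ matter in (P), and they have $u:=\mu_i/\lambda\ge1$.

(a) For $\lambda\le\mu_1$ we have $N(\lambda)\asymp\lambda^{-1/\omega}$, so $i/N(\lambda)\asymp u^{-1/\omega}\ge1/u$. Moreover, $N(\lambda')/N(\lambda)$ is large exactly when $\lambda/\lambda'$ is large. The stated inequality therefore implies (P). Conversely, apply (P$_\omega$) with $i=1$, $\lambda=\mu_1/u$ and $\lambda'=\lambda/D$ for a large $D$.

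(b) Suppose that $\mu_{Di}\le D\mu_i/i$ for all $i$, and write $N=N(\lambda)$. If $N(\lambda')\ge2DN$, then $\lambda'\le\mu_{D(N+1)}\le D\lambda/N$. For any filter and $u\ge1$, Assumption~\ref{ass:A} gives $r(\mu_i/\lambda')\le2E(\lambda'/\lambda)r(\mu_i/\lambda)$, and (P) follows.

Conversely, let (P) hold for KRR with constant $D$, and let $D'\ge4AD$ be an integer. Apply (P) with $i=1$, $\lambda=\mu_j$ and $\lambda'=\mu_{D'j}$. Since $t/(2\mu_1)\le r(\mu_1/t)\le t/\mu_1$ for $t\le\mu_1$, we get $\mu_{D'j}\le2D\mu_j/j\le D'\mu_j/j$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:examples}}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In Setting M we use three standard facts about Sobolev spaces, which carry over to bounded Lipschitz domains by extension \citep[see][]{adams2003,edmunds1996}. First, the singular values of the embedding $W^\alpha\to L_2$ have order $i^{-\alpha/d}$. Hence $\mu_i\asymp i^{-2\alpha/d}$, which gives the second part of Assumption~\ref{ass:B}. Second,
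\[
\|h\|_\infty\lesssim\|h\|_2^{1-d/(2\alpha)}\|h\|_{W^\alpha}^{d/(2\alpha)} .
\]
The supremum in Assumption~\ref{ass:B} equals $\sup\{\|h\|_\infty^2:|h|_\lambda\le1\}$, so it is $\lesssim\lambda^{-d/(2\alpha)}\lesssim N(\lambda)$. Third, $W^m$ is the real interpolation space $(L_2,W^\alpha)_{m/\alpha,2}$ for $0<m<\alpha$. Its squared norm is therefore equivalent to $\sum_i\mu_i^{-m/\alpha}\langle h,\psi_i\rangle_2^2\asymp\|h\|_{(2m/d)}^2$, and this is immediate for $m\in\{0,\alpha\}$.

In Setting SE the eigenfunctions are trigonometric and uniformly bounded. The eigenvalues are $\mu_1e^{-c|\bm k|^2}$, $\bm k\in\mathbb Z^d$, and the $i$th frequency satisfies $1+|\bm k_i|^d\asymp i$. This gives the norm equivalence and the second part of Assumption~\ref{ass:B}. The first part follows from $\sum_{|\bm k|>R}e^{-c(|\bm k|^2-R^2)}\lesssim(1+R)^d$. For large $D$ we have $|\bm k_{Di}|^2\ge|\bm k_i|^2+i^{2/d}$, so $\mu_{Di}/\mu_i\le\exp(-ci^{2/d})\le D/i$.
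\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Let $\omega=2\alpha/d$ and $\nu=p/\{(2\omega+1)(2\omega+1+p)\}$, so that $\chi=(1+p)\nu$. For KRR, $r(\mu_i/\lambda)\asymp\min\{1,i/N(\lambda)\}^\omega$.

By \eqref{eq:price}, the upper bound follows from $k_0/k_p\lesssim n^\nu$. Choose $\lambda$ with $3k_p\le j:=N(\lambda)\lesssim k_p$. By \eqref{eq:oracle},
\[
Y:=\sum_{i\le j}i^{2\omega+p}f_i^2\lesssim\frac{j^{2\omega+1+p}}n,\qquad\sum_{i>j}f_i^2\lesssim\frac jn .
\]
Put $Z=\sum_{i\le j}i^{2\omega}f_i^2$. If $N(\lambda')\ge j$, then $R_0(\lambda')\lesssim ZN(\lambda')^{-2\omega}+N(\lambda')/n$. Optimizing gives $k_0\lesssim j+(nZ)^{1/(2\omega+1)}$. Now $Z\le Y$. Also $Z\lesssim Y^{1-p/(2\omega)}$, by H\"older's inequality and $\|f_0\|_{(p)}\le M$. Hence
\[
\frac{nZ}{j^{2\omega+1}}\lesssim\min\Big\{j^p,\Big(\frac n{j^{1+p}}\Big)^{p/(2\omega)}\Big\}\le n^{p/(2\omega+1+p)},
\]
because the first term increases in $j$, the second decreases, and they agree when $j^{2\omega+1+p}=n$. This proves $k_0/k_p\lesssim n^\nu$.

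If $0<\|f_0\|_{(2\omega+p)}<\infty$, then $B_q(\lambda)\asymp N(\lambda)^{-2\omega}$ and $k_q\asymp n^{1/(2\omega+1+q)}$ for $q\in\{0,p\}$. Theorems~\ref{thm:path} and \ref{thm:price} give
\[
I_0(\lambda)\gtrsim\{k_0/N(\lambda)\}^{2\omega},\qquad I_p(\lambda)\gtrsim\{N(\lambda)/k_p\}^{1+p}.
\]
Eliminating $N(\lambda)$ yields $I_p(\lambda)I_0(\lambda)^{(1+p)/(2\omega)}\gtrsim(k_0/k_p)^{1+p}\asymp n^\chi$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:practical}}

\begin{proof}[Proof of Theorem~\ref{thm:holdout}]
Condition on a training sample in $\Omega_n$. For large $n$ all candidates lie in $\Lambda_n$. Write $e_j=\hf_{\lambda_j}-f_0$ and $\mE^{(j)}=\mE_0(\lambda_j)$. Let $*$ be the first index with $N(2\lambda_*)>2k_0$. Then $N(\lambda_*)\lesssim k_0$, so $\lambda_*$ is a candidate for large $n$. By \eqref{eq:oracle} and Theorems~\ref{thm:path} and \ref{thm:price},
\[
\mE^{(*)}\lesssim\inf_{\Lambda_n}\mE_0\le\mE^{(j)},\qquad q^j\lesssim n\mE^{(j)} .
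\]
Let $\|\cdot\|_{\rm v}$ and $\langle\cdot,\cdot\rangle_{\rm v}$ be the empirical norm and inner product of the validation sample, and let $\eps'$ be its noise. With probability at least $1-3\delta$, \eqref{eq:E1} holds for the validation design, and
\[
\|e_*\|_{\rm v}^2\lesssim\mE^{(*)},\qquad|\langle\eps',e_j\rangle_{\rm v}|\lesssim(j+1)(\mE^{(j)}/n)^{1/2}\quad\text{for all candidates }j .
\]
These two bounds follow from Markov's and Chebyshev's inequalities and $\sum_j(j+1)^{-2}<\infty$. Since $j+1\lesssim(n\mE^{(j)})^{1/4}$, Young's inequality gives
\begin{equation}\label{eq:cross}
|\langle\eps',e_j\rangle_{\rm v}|\le\mE^{(j)}/20+C/n .
\end{equation}

Let $h_j=e_j-e_*\in\bbH$ and $\ell=\ell(\min(\lambda_j,\lambda_*)/(20E^2))$. Applying \eqref{eq:high} to both fits, and then \eqref{eq:tails} and Theorem~\ref{thm:path}(a), we get
\[
|h_j|_\ell^2\le2\|h_j\|_2^2+|Qh_j|_\ell^2\lesssim\|h_j\|_2^2+T_0(5\ell)+N(\ell)/n\lesssim\mE^{(j)} .
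\]
By \eqref{eq:E1}, $\|h_j\|_{\rm v}^2\ge\|h_j\|_2^2-C\eta\mE^{(j)}$, and $\eta\to0$ uniformly on $\mG$. Using $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$ twice, we obtain for large $n$
\[
\|e_j\|_{\rm v}^2\ge\mE^{(j)}/5-C\mE^{(*)} .
\]
The selected index $j$ satisfies $\|e_j\|_{\rm v}^2\le\|e_*\|_{\rm v}^2+2\langle\eps',e_j-e_*\rangle_{\rm v}$. With \eqref{eq:cross} this gives $\mE^{(j)}/10\le C\mE^{(*)}$. Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holdout}]
Condition~(P) holds by Lemma~\ref{lem:examples} and Corollary~\ref{cor:criteria}. The first inequality follows from Theorems~\ref{thm:main}(a) and \ref{thm:holdout} with $p=2m/d$. The second follows from $R_p^*=k_p^{1+p}/n\lesssim n^{-(\gamma-p)/(1+\gamma)}$ with $\gamma=2s/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
PCR satisfies (P), because $r(\mu_i/\lambda')=0$ when $i<N(\lambda)$ and $\lambda'<\lambda$. The weights $i^\gamma$ and $i^pr(\mu_i/\lambda)^2$ are nondecreasing in $i$. Summation by parts therefore gives $\|g\|_{(\gamma)}\le M$ and $R_p^*(g)\le R_p^*(f_0)$ for all $g\in\mathcal F(f_0)$. The upper bound follows from Theorems~\ref{thm:price}, \ref{thm:main}(a) and \ref{thm:holdout}.

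The lower bound uses Assouad's method \citep[Chapter 2]{tsybakov2009}. For $l\ge0$ put
\[
m_l=\sum_{2^l<i\le2^{l+1}}f_i^2,\qquad a_i^2=\min\{1/n,\ 2^{-l}m_l\}\quad\text{for }2^{l-1}<i\le2^l .
\]
Every $g=\sum_i\pm a_i\psi_i$ lies in $\mathcal F(f_0)$, since $\sum_{i>k}a_i^2\le\sum_{l:2^l>k}m_l\le\sum_{i>k}f_i^2$. Draw the signs independently and uniformly. Changing one sign changes the law of the $2n$ observations by a Kullback--Leibler divergence $4na_i^2/\sigma^2\le4/\sigma^2$. So any guess of that sign is wrong with probability at least a positive constant, and every estimator has Bayes risk at least $cY$, where $Y=\sum_ii^pa_i^2$.

Clipping the $i$th coefficient of $\tilde f$ to $[-a_i,a_i]$ does not increase the loss and bounds it by $4Y$. Hence the loss is at least $cY/2$ with probability at least $c/8$, on average over the signs and so for some $g$.

Finally, let $l_*$ be the largest $l$ with $m_l>2^l/n$, or $l_*=-1$ if there is none, and let $k=2^{l_*+1}$. Then
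\[
Y+\frac1n\ \gtrsim\ \frac1n+\sum_l2^{lp}\min\{2^l/n,m_l\}\ \gtrsim\ \frac{k^{1+p}}n+\sum_{i>k}i^pf_i^2\ \gtrsim\ R_p(\mu_k)\ \ge\ R_p^* .\qedhere
\]
\end{proof}

\end{document}
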